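# How smooth must the zero part be? Minimax bounds for a zero-inflated Poisson single-index model with low counts

Claude

*Autonomous unpublished manuscript*

**Abstract** Lu and Li (2016) estimate the link of a zero-inflated Poisson single-index model at the univariate rate, assuming that the zero-inflation probability is logit-linear. We determine how far this assumption can be relaxed. Let the Poisson mean be of known order $t\le1$ and let the link have Hölder smoothness $r$. Let the zero-inflation probability have smoothness $s$ in $d\ge2$ covariates, whose density is unknown but bounded above and below. Error is measured in $L_2$ on an interior ball. If $t$ decreases no faster than a sufficiently small power of $n$, there is a sharp threshold
$$s^*=\max\Big\{r,\ \frac{rd}{4r+1},\ \frac12+\frac{d(2r-1)}{4r+2}\Big\}.$$
For $s>s^*$ the minimax rate is $(nt)^{-r/(2r+1)}$, as if the zero-inflation probability were known. For $s<s^*$ it is $(nt^2)^{-r/(2r+1)}$, as if the zeros were discarded. When the covariate density is known, the threshold is $r$ in every dimension. For $s\le1$ we also find the minimax rate, up to a factor $n^{o(1)}$, for all $n^{-1/2}\le t\le1$.

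**Keywords** Curse of dimensionality · Minimax lower bound · Random design · Single-index model · Zero-inflated Poisson regression

## 1 Introduction

A zero count may come from a subject who is not at risk, or from one who is at risk but had no event during follow-up. The zero-inflated Poisson (ZIP) distribution describes both sources:
$$\Pr(Y=y)=\pi I_{\{y=0\}}+(1-\pi)\frac{e^{-\lambda}\lambda^y}{y!},\qquad y=0,1,\dots\tag{1}$$
They are hardest to separate when counts are low. If $\lambda=t\mu$ with $t$ small, then about $nt$ of $n$ counts equal one, and these inform mainly about the product $(1-\pi)\mu$. Only about $nt^2$ counts exceed one.

Lambert (1992) modeled both $\pi$ and $\lambda$ parametrically. Lam et al. (2006) allowed a nonparametric effect of one covariate on $\lambda$, and He et al. (2010) allowed such an effect in both parts. To accommodate many covariates, Lu and Li (2016) gave $\log\lambda$ a partially linear single-index form and obtained the rate $n^{-r/(2r+1)}$ for the link. They kept $\operatorname{logit}\pi$ linear in all covariates. The exponent of $n$ does not show what this assumption contributes, because the positive counts have a law free of $\pi$. Its contribution shows in the dependence on $t$: the effective sample size may be $nt$ or only $nt^2$.

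We replace the logit-linear assumption by a smoothness condition and ask which sample size applies. In additive models, a component can often be estimated as well as if the others were known (Horowitz et al. 2006; van de Geer and Muro 2015). In transfer learning, a large biased sample helps when its bias is smoother than the target (Lin and Reimherr 2024). These results suggest the condition $s>r$. We show that this condition is right when the covariate density is known. When the density is unknown, the required smoothness eventually grows linearly with the dimension. That knowledge of an ancillary design law can matter goes back to Robins and Ritov (1997). To our knowledge, the threshold $s^*$ and the two dimension-dependent rates behind it are new.

Several ingredients are borrowed. Our lower bound perturbs the design and a regression function together, as in Robins et al. (2009) and Kennedy et al. (2024). Our estimator uses close pairs of design points (Shen et al. 2020; Gao and Han 2020), pairwise tests on a net (Birgé 2006), and the ratio of twos to ones (Zelterman 1988; Böhning and van der Heijden 2009). The new step is to count the directions in which a rough design lets a smooth $\pi$ imitate a change of the link. The scarce counts above one are then spent on those directions only.

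Section 2 describes the model and the estimator. Section 3 states the minimax bounds. Section 4 treats a known covariate density, and Sect. 5 gives numerical examples. All proofs are in the Appendix.

## 2 Model and method

### 2.1 ZIP single-index model with a nonparametric zero part

Let $(y_i,\mathbf w_i)$, $i=1,\dots,n$, be independent copies of $(y,\mathbf w)$, where $\mathbf w$ has density $f$ on $\mathcal W=[-d,d]^d$ and $d\ge2$. Given $\mathbf w$, the count follows (1) with mixing weight $\pi(\mathbf w)$ and
$$\lambda(\mathbf w)=t\mu(\mathbf w),\qquad \log\mu(\mathbf w)=\eta(\mathbf w)=\mathbf w^{\mathrm T}\boldsymbol\beta+\psi(\mathbf w^{\mathrm T}\boldsymbol\zeta).\tag{2}$$
The exposure $t$ is known and may depend on $n$. For continuous covariates, the mean model of Lu and Li (2016) results from giving $\boldsymbol\beta$ and $\boldsymbol\zeta$ disjoint supports and absorbing the intercept into $\psi$.

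We estimate $\eta$, so no identifiability constraint is needed. The loss is $\|\hat\eta-\eta\|_B^2=\int_B(\hat\eta-\eta)^2$, where $B$ is the unit ball. This avoids the ends of the index range, where the index density can vanish. The smoothness indices are $r>0$ for $\psi$ and $s>0$ for $\pi$, and $L$ bounds the norms, as specified in Sect. 3.

Put $N=nt$ and $D=nt^2$, and define
$$\varepsilon_0=N^{-\frac r{2r+1}},\qquad \varepsilon_+=D^{-\frac r{2r+1}},\qquad \varepsilon_1=D^{-\frac s{2s+1}},$$
$$\varepsilon_2=n^{-\frac2{1/r+d/s}},\qquad \varepsilon_3(b)=\Big(\frac{b^{2s-1}}D\Big)^{1/4}I_{\{s>1/2\}}.$$
Let $b_*=(t/n)^{1/d}$. Let $b^*=b_*$ if $s\le1$, and $b^*=n^{-1/d}$ if $s>1$.

### 2.2 Algorithm

Write $p=1-\pi$, $\tilde y=y/t$ and $m=E(\tilde y\mid\mathbf w)=p\mu$. The method rests on the identity
$$m(\mathbf w)\,e^{-\psi(\mathbf w^{\mathrm T}\boldsymbol\zeta)}=g(\mathbf w),\qquad g(\mathbf w):=p(\mathbf w)e^{\mathbf w^{\mathrm T}\boldsymbol\beta}.\tag{3}$$
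A good candidate $F$ for $e^{-\psi}$ must therefore make $mF$ nearly $s$-smooth.

The algorithm uses an accuracy $\varepsilon\le1$ and scales $b_1>\dots>b_M\ge a_0$, chosen in Sect. 2.3. Split the sample into $M+4$ blocks of equal size $n'$. Below, $\mathbb P_1$ and $\mathbb P_2$ denote averages over blocks not used in earlier steps. The same blocks serve all candidate directions.

**Step 0.** Take an $\varepsilon$-net for $\boldsymbol\beta$ and an $\varepsilon^{1/(r\wedge1)}$-net for $\boldsymbol\zeta$, both of size polynomial in $1/\varepsilon$. Let $V$ be the space of piecewise polynomials of degree less than $r$ on $\lceil\varepsilon^{-1/r}\rceil$ equal subintervals of $[-1,1]$. Choose a uniformly bounded list $\mathcal N_0\subset V$, with $\log|\mathcal N_0|\le C\varepsilon^{-1/r}$, that approximates every possible $e^{-\psi}$ uniformly within $C\varepsilon$. It exists by Theorem 2.7.1 of van der Vaart and Wellner (1996) and Taylor's theorem.

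Steps 1 and 2 are run for each direction $\boldsymbol\zeta$ of the net.

**Step 1.** Let $\Omega$ be a rotation of $[-1,1]^d$ with first axis $\boldsymbol\zeta$, so that $B\subset\Omega\subset\mathcal W$. Regard elements of $V$ as functions of $\mathbf w^{\mathrm T}\boldsymbol\zeta$ on $\Omega$ that vanish outside $\Omega$. Let $\|\cdot\|$ be the Lebesgue $L_2(\Omega)$ norm.

For dyadic $a\le1$, partition $\Omega$ into cubes of side $a$. Let $\mathcal S_a$ be the space of piecewise polynomials of degree less than $s$ on these cubes. Let the vector $\mathbf e_a$ list an orthonormal basis of $\mathcal S_a$, each member supported on one cube. Define
$$Q_a(\delta)=\Big|\int f\delta\,\mathbf e_a\Big|^2,\qquad \hat Q_a(\delta)=\mathbb P_1(\delta\mathbf e_a)^{\mathrm T}\,\mathbb P_2(\delta\mathbf e_a),\qquad \vartheta_a=\frac{\varepsilon^2}{a^{2s}\log^2n}.$$
Call $\delta\in V$ *$b$-admissible* if $\hat Q_a(\delta)\le2\vartheta_a\|\delta\|^2$ for all dyadic $a\in[a_0,b]$.

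**Step 2.** For $j=1,\dots,M$, form a bilinear statistic $S_j$ from new blocks. For $j=1$, let $\hat g_F$ be the least-squares fit of $\tilde yF$ in $\mathcal S_{b_1}$ under $\mathbb P_2$, and put
$$S_1(F,\varphi)=\mathbb P_1\{\varphi(\tilde yF-\hat g_F)\}.$$
For $j\ge2$, take a Poisson$(n'/2)$ number of observations from one block, or the whole block if that number exceeds $n'$. In each cube $K$ of side $b_j$ that contains at least two of them, let $i,i'$ be the first two and put
$$Z_K=\varphi(\mathbf w_i)\{\tilde y_iF(\mathbf w_i)-\tilde y_{i'}F(\mathbf w_{i'})\}.$$
Set $Z_K=0$ in the other cubes, and $S_j(F,\varphi)=(n^2b_j^d)^{-1}\sum_KZ_K$.

Keep $F\in\mathcal N_{j-1}$ if
$$|S_j(F,\delta)|\le2c_0\|\delta\|^2\tag{4}$$
for every $b_j$-admissible $\delta=F'-F$ with $F'\in\mathcal N_{j-1}$ and $\|\delta\|\ge A_j\varepsilon$. Let $\mathcal N_j$ be a maximal $A_j\varepsilon$-separated subset of the functions kept.

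**Step 3.** Discard the directions for which $\log|\mathcal N_M|>A_0D\varepsilon^2$. Let $\mathcal M$ consist of the constant 1 and all functions $e^{\mathbf w^{\mathrm T}\boldsymbol\beta}/F(\mathbf w^{\mathrm T}\boldsymbol\zeta)$ formed from the net for $\boldsymbol\beta$ and the remaining lists, with $F$ truncated to $[e^{-L},e^L]$. On the last block, let $\hat\mu$ minimize
$$\Gamma(\mu')=\mathbb P_1\Big[I_B\Big\{\frac{\mu'^2I_{\{y=1\}}}t-\frac{4\mu'I_{\{y=2\}}}{t^2}\Big\}\Big]$$
over $\mu'\in\mathcal M$. Put $\hat\eta=\log\hat\mu$.

### 2.3 Comments on selection of scales

Fix $\gamma>0$ and take
$$\varepsilon=\varepsilon_0+n^\gamma\{\varepsilon_1+\varepsilon_2+\varepsilon_3(b^*)\}.\tag{5}$$
If this is at least $\varepsilon_+$, take $\varepsilon=\varepsilon_+$ and $M=0$ instead, and omit Steps 1 and 2.

Otherwise, let $a_0$ be the smallest dyadic number with $a_0^s\ge\varepsilon$. Let $b_1$ be the smallest dyadic number that is at least $\max\{a_0,(\log^2n/n)^{1/d}\}$. If $s\le1/2$ or $s>1$, put $M=1$. If $1/2<s\le1$, let $b_j$ be the largest dyadic number not exceeding $n^{-\gamma}b_{j-1}$, and continue as long as $b_j\ge\max(a_0,b_*)$. Then $M\le1+1/\gamma$.

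The constants $c_0,A_0,\dots,A_M$ are fixed in the Appendix. The estimator uses $r$, $s$ and $L$ and searches large lists. Its purpose is to show which rates are attainable.

## 3 Asymptotic results

Let $\|\cdot\|_{C^s}$ be the Hölder norm: the derivatives of order less than $s$ are bounded, and those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$. Fix $L\ge2$ and assume the following.

(C1) $n\ge3$ and $n^{-1/2}\le t\le1$.

(C2) $|\boldsymbol\beta|\le L$, $|\boldsymbol\zeta|=1$ and $\|\psi\|_{C^r}\le L$.

(C3) $\|\operatorname{logit}\pi\|_{C^s}\le L$.

(C4) $f_0/L\le f\le Lf_0$, where $f_0$ is the uniform density on $\mathcal W$.

Let $R_n=\inf_{\hat\eta}\sup E\|\hat\eta-\eta\|_B^2$, the supremum being over C2–C4. Constants $c,C>0$, including those implied by $\asymp$, depend only on $d,r,s,L$ and, where it appears, $\gamma$. In particular, they do not depend on $t$.

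*Remark 1* Condition C1 says that $D\ge1$. A logit-linear $\pi$ with bounded coefficients satisfies C3 for every $s$ when $L$ is large enough. Like Lu and Li (2016), we assume no smoothness of the covariate density.

**Theorem 1** (Lower bound) *Under C1–C4,*
$$R_n^{1/2}\ge c\Big[\varepsilon_0+\min\Big\{\varepsilon_+,\ \varepsilon_1+\varepsilon_2+\frac{\varepsilon_3(b_*)}{(\log n)^{1/4}}\Big\}\Big].$$
*The bound holds even if it is known that $\boldsymbol\beta=\mathbf 0$ and $\boldsymbol\zeta=(1,0,\dots,0)^{\mathrm T}$.*

**Theorem 2** (Upper bound) *Under C1–C4, for every $\gamma>0$,*
$$R_n^{1/2}\le C\big[\varepsilon_0+\min\{\varepsilon_+,\ n^\gamma(\varepsilon_1+\varepsilon_2+\varepsilon_3(b^*))\}\big].$$

For $s\le1$ we have $b^*=b_*$, so the two bounds agree up to a factor $n^{o(1)}$ for every exposure allowed by C1. For general $s$ they give the following result.

**Theorem 3** (Sharp threshold) *Assume C1–C4, and let*
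$$s^*=\max\Big\{r,\ \frac{rd}{4r+1},\ \frac12+\frac{d(2r-1)}{4r+2}\Big\}.$$
*For each $s\ne s^*$ there is $\nu=\nu(d,r,s)>0$ such that, uniformly in $n^{-\nu}\le t\le1$,*
$$R_n\asymp\begin{cases}(nt)^{-2r/(2r+1)},&s>s^*,\\ (nt^2)^{-2r/(2r+1)},&s<s^*.\end{cases}$$

*Remark 2* The first rate cannot be improved even when $\pi$ is known to equal $1/2$. The second is attained by Step 3 alone, which ignores the zeros and uses no smoothness of $\pi$. Thus, in this range of exposures, the logit-linear assumption can be weakened to any $s>s^*$ at no cost in rate, while smoothness $s<s^*$ is of no use. The ratio of the two risks is of order $t^{-2r/(2r+1)}$, so the distinction matters for small $t$.

*Remark 3* Comparing the interpolation error $n^{-s/d}$ of $\pi$ with $n^{-r/(2r+1)}$ would suggest the threshold $rd/(2r+1)$. For $d>2r+1$, the true threshold is strictly smaller. The reason is Lemma 3(i) below. For a fixed density, the bias caused by $\pi$ can be large in only a limited number of directions of $V$, and these can be learned from the covariates.

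*Remark 4* For $s>1$, the terms $\varepsilon_3(b_*)$ and $\varepsilon_3(b^*)$ differ by the factor $t^{(2s-1)/(4d)}$. We do not determine the exact rate in the intermediate range where this difference matters. We also do not settle the case $s=s^*>r$.

## 4 Known covariate density

The density $f$ enters the likelihood as a separate factor, so knowing it does not change a likelihood fit of $(\pi,\eta)$. It does change what can be achieved. Let $R_n(f)$ be the minimax risk when $f$ is fixed and known.

**Theorem 4** (Known density) *Under C1–C4,*
$$c\{\varepsilon_0+\min(\varepsilon_+,\varepsilon_1)\}\le R_n(f)^{1/2}\le C\{\varepsilon_0+\min(\varepsilon_+,\varepsilon_1\sqrt{\log n})\}.$$

With $f$ known, the threshold in Theorem 3 is therefore $r$ in every dimension. Any estimator that does not use $f$, including a spline maximum likelihood estimator, remains subject to Theorem 1.

## 5 Numerical examples

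Table 1 evaluates $s^*$. The link class of Lu and Li (2016), with Lipschitz third derivative, corresponds to $r=4$. For this class $s^*=\max(4,\,1/2+7d/18)$, so the dimension first matters at $d=10$.

**Table 1** The threshold $s^*$, to two decimals

| | $d=3$ | $d=5$ | $d=10$ | $d=20$ | $d=50$ |
|---|---|---|---|---|---|
| $r=1$ | 1.00 | 1.33 | 2.17 | 4.00 | 10.00 |
| $r=2$ | 2.00 | 2.00 | 3.50 | 6.50 | 15.50 |
| $r=4$ | 4.00 | 4.00 | 4.39 | 8.28 | 19.94 |

Each dimension-dependent term can be the minimax rate, up to $n^{o(1)}$.

- For $(r,s,d)=(2/3,1,5)$ and $t=n^{-1/8}$, the rate is $\varepsilon_3(b_*)=n^{-39/160}$. It lies strictly between $\varepsilon_0=\varepsilon_1=n^{-1/4}$ and $\varepsilon_+=n^{-3/14}$.
- For $(r,s,d)=(1/4,1/2,5)$ and $t=n^{-1/10}$, the rate is $\varepsilon_2=n^{-1/7}$. It lies strictly between $\varepsilon_0=n^{-3/20}$ and $\varepsilon_+=n^{-2/15}$.

## A Appendix

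### A.1 Notations and lemmas

We may take $n$ large, since bounded $n$ is covered by adjusting constants. Write $H$ for the Hellinger distance and TV for the total variation distance. Recall that $\mathrm{TV}\le H$, that $H^2\le\chi^2$, and that $H^2$ is subadditive over products. Matrix norms are operator norms. We use two forms of Bernstein's inequality.

(B1) If the $X_i$ are independent and $\sum_iE|X_i|^k\le k!\,vu^{k-2}/2$ for all $k\ge2$, then $\Pr\{|\sum_i(X_i-EX_i)|\ge x\}\le2\exp[-x^2/\{2(v+ux)\}]$ (Boucheron et al. 2013, Corollary 2.11).

(B2) Let $X$ be a random matrix with at most $Cn$ rows and columns, and suppose that $\|X\|$, $\|EXX^{\mathrm T}\|$ and $\|EX^{\mathrm T}X\|$ are at most $U$. Put $x=U\log n/n$. With probability at least $1-Cn^{-3}$, the average of $n'$ independent copies is within $C(\sqrt x+x)$ of $EX$ (Tropp 2012, Theorem 1.6).

**Lemma 1** *Let $P_{p,\mu}$ be the law (1) with $\pi=1-p$ and $\lambda=t\mu$. For $p,p'\in[1/4,3/4]$ and $\mu,\mu'\in[1/2,2]$,*
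$$H^2(P_{p,\mu},P_{p',\mu'})\le C\{t(p\mu-p'\mu')^2+t^2(\mu-\mu')^2\}.$$

**Lemma 2** *Given $\mathcal M$, Step 3 satisfies*
$$E\|\hat\mu-\mu\|_B^2\le C\Big\{\min_{\mu'\in\mathcal M}\|\mu'-\mu\|_B^2+\frac{1+\log|\mathcal M|}D\Big\}.$$

In Lemmas 3–5 the direction is fixed, and $\varepsilon<\varepsilon_+$ is given by (5). Put $N_1=N$, put $N_j=tn^2b_j^d$ for $j\ge2$, and let
$$G(b)=\varepsilon^{-2}(\log n)^4\max(a_0^{2s-1},b^{2s-1}).$$

**Lemma 3** *(i) As a quadratic form on $(V,\|\cdot\|)$, $Q_a$ has norm at most $C$ and trace at most $C/a$.*

*(ii) With probability at least $1-C/n$, we have $|\hat Q_a(\delta)-Q_a(\delta)|\le\vartheta_a\|\delta\|^2/2$ for all $\delta\in V$ and all dyadic $a\in[a_0,b_1]$.*

**Lemma 4** *Fix $j$ and put $b=b_j$. Outside an event of probability at most $C/n$, there are a function $\omega$ and a linear map $T$ into $\mathcal S_b$ with the following properties.*

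*(i) The function $\omega$ is constant on cubes of side $b$, and $c\le\omega\le C$. Also $\|g-Tg\|_\infty\le Cb^s$. The norm of $T$ is at most $C$, in the supremum norm if $j=1$ and in $L_2$ if $j\ge2$.*

*(ii) Choose the constant $c_0>0$ so that $\omega fm\ge6c_0$ throughout the model. For each fixed pair $F,\varphi\in V$ bounded by $C$, the inequalities*
$$\Big|S_j(F,\varphi)-\int\omega f\varphi\{mF-T(mF)\}\Big|\le c_0\|\varphi\|^2,\qquad\|T(m\varphi)\|\le C\|\varphi\|\tag{6}$$
*hold except on a further event of probability at most $C\exp(-cN_j\|\varphi\|^2)$.*

**Lemma 5** *Condition on the blocks used before stage $j$, and suppose that the event in Lemma 3(ii) holds. Suppose that $\log|\mathcal N_{j-1}|\le C_1N_j\varepsilon^2$, and that some $F^*\in\mathcal N_{j-1}$ satisfies $\|mF^*-g\|\le C_1\varepsilon$, with the supremum norm if $j=1$. Let $A_j\ge1$ be large enough in terms of $C_1$. Then, with probability at least $1-C/n-C\exp(-N_j\varepsilon^2)$, the list $\mathcal N_j$ contains a function within $A_j\varepsilon$ of $F^*$, and $\log|\mathcal N_j|\le CG(b_j)$.*

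### A.2 Proof of Lemma 1

For $y\ge1$, $P_{p,\mu}(y)=(p\mu)t^y\mu^{y-1}e^{-t\mu}/y!$. Put $\Delta_1=|p\mu-p'\mu'|$ and $\Delta_2=|\mu-\mu'|$.

At $y=1$, both probabilities are of order $t$, and they differ by at most $C(t\Delta_1+t^2\Delta_2)$. At $y\ge2$, both are at least $(ct)^y/y!$, and they differ by at most $(Ct)^y(\Delta_1+\Delta_2)/y!$. At $y=0$, both are at least $1/4$, and by summation they differ by at most $C(t\Delta_1+t^2\Delta_2)$. Adding the contributions to $\chi^2$ gives the result. □

### A.3 Proof of Lemma 2

Let $q=p\mu e^{-t\mu}\asymp1$. The conditional probabilities of $y=1$ and $y=2$ are $tq$ and $t^2q\mu/2$. Hence
$$E\{\Gamma(\mu')-\Gamma(\mu)\}=\int_Bfq(\mu'-\mu)^2\asymp\|\mu'-\mu\|_B^2.$$
The summands of $\Gamma(\mu')-\Gamma(\mu)$ are bounded by $C/t^2$ and have second moment at most $C\|\mu'-\mu\|_B^2/t^2$.

Put $z=(x+\log|\mathcal M|)/D$. By (B1), with probability at least $1-2e^{-x}$, every such difference is within $C(\|\mu'-\mu\|_B\sqrt z+z)$ of its mean. On this event, $\Gamma(\hat\mu)\le\Gamma(\mu')$ implies $\|\hat\mu-\mu\|_B^2\le C(\|\mu'-\mu\|_B^2+z)$. Integrate over $x$. □

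### A.4 Proof of Lemma 3

Let $J=\dim V\asymp\varepsilon^{-1/r}$. Since $\varepsilon\ge\varepsilon_0\ge n^{-r/(2r+1)}$, we have $J\le Cn^{1/(2r+1)}$. Let $\mathbf v$ list an orthonormal basis of $V$, each member supported on one of the slabs defining $V$. Write $\mathbf e=\mathbf e_a$. Then $|\mathbf v|^2\le CJ$ and $|\mathbf e|^2\le Ca^{-d}$. The matrix of $Q_a$ is $\mathbf M\mathbf M^{\mathrm T}$, where $\mathbf M=E(\mathbf v\mathbf e^{\mathrm T})$, and $\|\mathbf M\|\le\|f\|_\infty$.

(i) The trace is the sum, over the coordinates $e$ of $\mathbf e$, of the squared norm of the projection of $fe$ onto $V$. This projection factors through averaging over the $d-1$ transversal coordinates. That average is bounded by $Ca^{-d/2}a^{d-1}$ and is supported on an interval of length $a$. Its squared norm is therefore at most $Ca^{d-1}$. There are at most $Ca^{-d}$ coordinates, which proves (i).

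(ii) With $\mathbf M_k=\mathbb P_k(\mathbf v\mathbf e^{\mathrm T})$,
$$\mathbf M_1\mathbf M_2^{\mathrm T}-\mathbf M\mathbf M^{\mathrm T}=(\mathbf M_1-\mathbf M)\mathbf M^{\mathrm T}+\mathbf M_1(\mathbf M_2-\mathbf M)^{\mathrm T}.$$
Let $K(\mathbf w)$ be the cube containing $\mathbf w$. Locality of $\mathbf e$ gives
$$|\mathbf M\mathbf e(\mathbf w)|\le C\sqrt J,\qquad|\mathbf M_1\mathbf e(\mathbf w)|\le C\sqrt J\,a^{-d}\,\mathbb P_1\{K(\mathbf w)\}.\tag{7}$$
So (B2) applies to the first term with $X=\mathbf v(\mathbf M\mathbf e)^{\mathrm T}$ and $U=CJ$.

Put $\Lambda=\{1+1/(na^d)\}\log n$. Let $\rho_l(\mathbf w)\in[0,1]$ be the fraction of the volume of $K(\mathbf w)$ that lies in slab $l$, so that $E\rho_l\le C/J$. By (B1), with probability at least $1-Cn^{-2}$, all cubes and slabs satisfy
$$\mathbb P_1(K)\le C\Lambda a^d,\qquad\mathbb P_1(\text{slab }l)\le C/J,\qquad\mathbb P_1\rho_l\le C/J.$$
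Then $\|\mathbf M_1\|^2\le\|\mathbb P_1\mathbf v\mathbf v^{\mathrm T}\|\,\|\mathbb P_1\mathbf e\mathbf e^{\mathrm T}\|\le C\Lambda$.

Condition on such a first block and let $X=\mathbf M_1\mathbf e\mathbf v^{\mathrm T}$. Both $\|X\|$ and $\|EXX^{\mathrm T}\|$ are at most $CJ\Lambda$. The matrix $EX^{\mathrm T}X$ is block diagonal. By (7), its $l$th block has norm at most
$$CJ^2\Lambda\int_{\text{slab }l}a^{-d}\,\mathbb P_1\{K(\mathbf w)\}\,d\mathbf w=CJ^2\Lambda\,\mathbb P_1\rho_l\le CJ\Lambda.$$
By (B2), the total error is at most $C(\sqrt{x_a}+x_a)$, where $x_a=J\Lambda\log n/n$.

As $\vartheta_a\le1$, it remains to show that
$$\frac{x_a}{\vartheta_a^2}\le C(\log n)^6\,\varepsilon^{-4-1/r}\Big(\frac{a^{4s}}n+\frac{a^{4s-d}}{n^2}\Big)$$
tends to zero uniformly in $a$. At $a=a_0$ the bound is $C(\log n)^6(\varepsilon^{-1/r}/n+\varepsilon^{-1/r-d/s}/n^2)$. This is $O(n^{-c})$ because $\varepsilon\ge\max(\varepsilon_0,n^\gamma\varepsilon_2)$.

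If $b_1>a_0$, then $na^d\le C\log^2n$ for all $a\le b_1$, so the bound is at most $C(\log n)^8\varepsilon^{-4-1/r}a^{4s-d}/n^2$. For $4s\le d$ this is largest at $a_0$. For $4s>d$ it is at most $C(\log n)^8n^{-1/(2r+1)}$. A union bound over the $O(\log n)$ scales completes the proof. □

### A.5 Proof of Lemma 4

For $k\ge1$,
$$E(\tilde y^k\mid\mathbf w)\le t^{-k}k!\,E(e^y-1\mid\mathbf w)\le Ck!\,t^{1-k}.\tag{8}$$
By C2, C3 and Taylor's theorem, for every dyadic $a$ there is $g_a\in\mathcal S_a$ with $\|g-g_a\|_\infty\le Ca^s$ on $\Omega$.

*Case $j=1$.* Write $\mathbf e=\mathbf e_b$. Since $nb^d\ge\log^2n$, (B2) applied to each cube shows that $\mathbb P_1\mathbf e\mathbf e^{\mathrm T}$ and $\mathbb P_2\mathbf e\mathbf e^{\mathrm T}$ have eigenvalues in $[c,C]$, except with probability $C/n$. Take $\omega=1$ and define
$$Th=\mathbf e^{\mathrm T}(\mathbb P_2\mathbf e\mathbf e^{\mathrm T})^{-1}\mathbb P_2(\mathbf eh),\qquad\hat\varphi=\mathbf e^{\mathrm T}(\mathbb P_2\mathbf e\mathbf e^{\mathrm T})^{-1}\mathbb P_1(\mathbf e\varphi).$$
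The Gram matrices are block diagonal, and $\mathbb P_k(K)\le Cb^d$. Hence
$$\|Th\|_\infty\le C\|h\|_\infty,\quad\|Th\|^2\le C\,\mathbb P_2h^2,\quad\|\hat\varphi\|_\infty\le C,\quad\mathbb P_2\hat\varphi^2\le C\,\mathbb P_1\varphi^2.$$
Since $Tg_b=g_b$, part (i) follows.

By (B1), $\mathbb P_k\varphi^2\le C\|\varphi\|^2$ for $k=1,2$, except with probability $C\exp(-cn\|\varphi\|^2)$. This gives the second inequality in (6).

Next, $S_1(F,\varphi)=\mathbb P_1(\varphi F\tilde y)-\mathbb P_2(\hat\varphi F\tilde y)$. Given all covariates, (8) and (B1) place this within $c_0\|\varphi\|^2/2$ of its conditional mean $\mathbb P_1[\varphi\{mF-T(mF)\}]$, except with probability $2\exp(-cN\|\varphi\|^2)$. Given the second block, $mF-T(mF)$ is a fixed bounded function. A further application of (B1), to the first block, proves (6).

*Case $j\ge2$.* Here $s\le1$ and $nb^d\le1$. The Poisson number exceeds $n'$ with probability at most $e^{-cn}$, so we may analyze the untruncated Poisson sample. Its restrictions to different cubes are independent. The probability $q_K$ that $K$ contains at least two points is of order $(nb^d)^2$.

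On $K$, let $Th=E\{h(\mathbf w)\mid\mathbf w\in K\}$ and $\omega=q_K/\{n^2b^d\Pr(\mathbf w\in K)\}$. Then (i) and the second inequality in (6) hold, and $ES_j(F,\varphi)$ equals the integral in (6). By (8),
$$\sum_KE|Z_K|^k\le C^kk!\,t^{1-k}n^2b^d\|\varphi\|^2,\qquad k\ge2.$$
Now (B1) proves (6). □

### A.6 Proof of Lemma 5

Put $b=b_j$. Consider the differences $\delta$ of members of $\mathcal N_{j-1}$ with $\|\delta\|\ge A_j\varepsilon$. For large $A_j$, a union bound gives (6) for all the pairs $(F^*,\delta)$ and $(\delta,\delta)$, with the stated probability. Work on this event. Every $b$-admissible $\delta$ satisfies
$$Q_a(\delta)\le\tfrac52\vartheta_a\|\delta\|^2,\qquad a_0\le a\le b.\tag{9}$$

*The function $F^*$ is kept.* Decompose
$$\omega(g-Tg)=\omega(g_b-Tg)+\sum_{a_0\le a<b}\omega(g_a-g_{2a})+\omega(g-g_{a_0}),$$
where $a$ is dyadic. The term at scale $a\le b$ lies in $\mathcal S_a$ and is bounded by $Ca^s$. The last term is bounded by $C\varepsilon$. For admissible $\delta$, the Cauchy–Schwarz inequality and (9) give
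$$\Big|\int\omega f\delta(g-Tg)\Big|\le C\sum_{a_0\le a\le b}a^sQ_a(\delta)^{1/2}+C\varepsilon\|\delta\|\le C\varepsilon\|\delta\|.$$
By Lemma 4(i), replacing $g$ with $mF^*$ changes the integral by at most $CC_1\varepsilon\|\delta\|$. For large $A_j$ the total is at most $c_0\|\delta\|^2$. By (6), $F^*$ satisfies (4). Maximality then puts a member of $\mathcal N_j$ within $A_j\varepsilon$ of $F^*$.

*Distinct members of $\mathcal N_j$ have inadmissible differences.* Suppose that $F,F'\in\mathcal N_j$ are distinct and $\delta=F'-F$ is admissible. Then $-\delta$ is admissible too, and (4) gives $|S_j(\delta,\delta)|\le4c_0\|\delta\|^2$. On the other hand, $\omega T(m\delta)\in\mathcal S_b$ and $\vartheta_b\le(\log n)^{-2}$. Thus (6) and (9) give
$$S_j(\delta,\delta)\ge6c_0\|\delta\|^2-CQ_b(\delta)^{1/2}\|\delta\|-c_0\|\delta\|^2\ge\Big(5c_0-\frac C{\log n}\Big)\|\delta\|^2.$$
This is a contradiction for large $n$.

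*Counting.* Let $W\subset V$ be spanned by the eigenvectors of $Q_a$ with eigenvalue above $\vartheta_a$, for all dyadic $a\in[a_0,b]$. By Lemma 3(i),
$$\dim W\le\sum_a\frac C{a\vartheta_a}\le\frac{CG(b)}{\log n}.$$
Let $\Pi_W$ be the orthogonal projection onto $W$. If $\delta$ is inadmissible, then for some $a$,
$$\tfrac32\vartheta_a\|\delta\|^2\le Q_a(\delta)\le C\|\Pi_W\delta\|^2+\vartheta_a\|\delta\|^2.$$
So the projections of the members of $\mathcal N_j$ are $c\varepsilon^2/\log n$-separated in a bounded subset of $W$. Since $\varepsilon\ge n^{-1/2}$, comparing volumes gives
$$\log|\mathcal N_j|\le C\dim W\,\log n.\tag{10}$$
This is at most $CG(b)$. □

### A.7 Proof of Theorem 1

Take $\boldsymbol\beta=\mathbf 0$, and let the index $u$ be the first coordinate of $\mathbf w$. For dyadic $h\le1/2$, divide the strip $\{0<u\le1/2\}$ into slabs of width $h$. Fix a nonzero smooth $\chi$, compactly supported in $(0,1)$, with $|\chi|\le1$ and $\int\chi=0$. Put $\chi_l(u)=\chi(u/h-l+1)$. For a vector $\theta$ of signs, let
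$$F_\theta=1+\varepsilon\sum_l\theta_l\chi_l,\qquad\psi_\theta=-\log F_\theta.$$
In this proof $\varepsilon$ is a small amplitude, unrelated to (5). Condition C2 holds if $\varepsilon\le ch^r$.

Let $P_\theta$ be any mixture of $n$-sample laws that all have link $\psi_\theta$. Changing $\theta_l$ changes $\eta$ only on slab $l$, and by at least $c\varepsilon^2h$ in squared $L_2(B)$ distance. By Assouad's lemma (Tsybakov 2009, Theorem 2.12), every estimator has risk at least $c\varepsilon^2$ under some $P_\theta$, provided that
$$\mathrm{TV}(P_\theta,P_{\theta'})\le1/2\tag{11}$$
whenever $\theta$ and $\theta'$ differ in one coordinate $l$. We give four constructions. The theorem follows by taking the largest of the four bounds.

**(a) Constant zero part.** Let $f=f_0$ and $p=1/2$. Lemma 1 gives $H^2(P_\theta,P_{\theta'})\le CNh\varepsilon^2$. Taking $h\asymp N^{-1/(2r+1)}$ permits $\varepsilon=c\varepsilon_0$.

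**(b) Direct compensation.** Let $f=f_0$ and $p=F_\theta/2$. Then $p\mu=1/2$, so $H^2(P_\theta,P_{\theta'})\le CDh\varepsilon^2$. Conditions C2 and C3 hold if $\varepsilon\le ch^{r\vee s}$. Taking $h\asymp D^{-1/(2(r\vee s)+1)}$ permits $\varepsilon=c\min(\varepsilon_+,\varepsilon_1)$.

This proves the theorem for $s\le r$, so assume $s>r$. For dyadic $b\in[h,1/2]$, partition the strip into cubes $K$ of side $b$. Each cube meets $k=b/h$ slabs. Let $K^+$ be the concentric cube of side $3b$. Let $\kappa_K$ be rescaled translates of one smooth function with values in $[0,1]$, equal to 1 on $K$ and to 0 outside $K^+$.

For the fixed slab $l$, let $Z$ be the number of pairs $i\ne j$ such that $\mathbf w_i$ is in slab $l$ and $\mathbf w_j\in K(\mathbf w_i)^+$. Call a sample point $\mathbf w_i$ of slab $l$ *isolated* if there is no such $j$. All densities below lie between $f_0/2$ and $3f_0/2$, so $EZ\le Cn^2hb^d$. They equal $f_0$ outside the strip, and they integrate to one because $\int\chi=0$.

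The law $P_{p,\mu}$ is affine in $p$. For a uniform sign $\sigma$ and $u$ in slab $l$, this gives the exact identity
$$E_\sigma\Big[\big\{1+\tfrac12\sigma\theta_l\chi_l(u)\big\}\,P_{p^-(1+2\varepsilon\sigma),\,1/F_\theta(u)}\Big]=P_{p^-F_\theta(u),\,1/F_\theta(u)}.\tag{12}$$
On the right, the product of the two parameters is $p^-$. If $p^-$ does not depend on $\theta_l$, Lemma 1 shows that changing $\theta_l$ moves this law by at most $Ct^2\varepsilon^2$ in $H^2$.

**(c) One hidden sign per cube.** Draw independent uniform signs $\tau_K$, and set
$$f=f_0\{1+\tfrac12\tau_K\theta_{l'}\chi_{l'}(u)\}\ \text{ on }K\cap\text{slab }l',\qquad p=\tfrac12\prod_K(1+2\varepsilon\tau_K\kappa_K).$$
The supports of the $\kappa_K$ have bounded overlap, so $\|\log(2p)\|_{C^s}\le C\varepsilon b^{-s}$. Hence C3 holds, and $p\in[1/4,3/4]$, if $\varepsilon\le cb^s$.

Reveal the signs of all cubes that contain no sample point of slab $l$. This can only increase TV. On $\{Z=0\}$, each hidden sign enters the likelihood through a single observation, and it can be summed out by (12). Here $p^-$ is $p$ without the factor for that observation's cube, and it involves revealed signs only.

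Thus, on $\{Z=0\}$, the covariates and revealed signs have the same joint density under $\theta$ and $\theta'$. Given them, the counts are independent, and only those in slab $l$ change their law. It follows that
$$\mathrm{TV}(P_\theta,P_{\theta'})\le Cn^2hb^d+C(Dh\varepsilon^2)^{1/2}.$$
Let $\bar\varepsilon=\min(\varepsilon_+,\varepsilon_2)$, so that $n^2\bar\varepsilon^{1/r+d/s}\le1$ and $D\bar\varepsilon^{2+1/r}\le1$. Take $b\asymp\bar\varepsilon^{1/s}$, and let $h$ be a small constant multiple of $\bar\varepsilon^{1/r}$. Then $h\le b$ because $s>r$. All conditions, including (11), hold with $\varepsilon=c\bar\varepsilon$.

**(d) Many hidden signs per cube.** Let $s>1/2$ and put
$$\bar\varepsilon=\min\{\varepsilon_+,\ \varepsilon_3(b_*)(\log n)^{-1/4}\}.$$
By (b), we may assume $\bar\varepsilon\ge\varepsilon_1$. Then $D\bar\varepsilon^2\ge D^{1/(2s+1)}$. Also $\varepsilon_3(b_*)\ge\varepsilon_1$ gives $b_*\ge D^{-1/(2s+1)}$. We can therefore choose $b\asymp b_*$ and $h\asymp1/(D\bar\varepsilon^2)$ with $h\le b$. These choices satisfy
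$$\bar\varepsilon\le Ch^r,\qquad\bar\varepsilon^2k\log n\le Cb^{2s},\qquad(D+tn^2b^d)h\bar\varepsilon^2\le C.\tag{13}$$
Put $\varepsilon=c\bar\varepsilon$ with $c$ small.

Draw independent uniform signs $\tau_{Kl'}$, one for each cube $K$ and each slab $l'$ meeting it. Set
$$f=f_0\{1+\tfrac12\tau_{Kl'}\chi_{l'}(u)\}\ \text{ on }K\cap\text{slab }l',\qquad p=\tfrac12\prod_{K,l'}(1+2\varepsilon\theta_{l'}\tau_{Kl'}\kappa_K),$$
with $p$ truncated to $[1/4,3/4]$. Let $X_K=\sum_{l'}\theta_{l'}\tau_{Kl'}$. Before truncation,
$$\log(2p)=\sum_K\Big\{X_K\operatorname{artanh}(2\varepsilon\kappa_K)+\frac k2\log(1-4\varepsilon^2\kappa_K^2)\Big\}.$$
The $C^s$ norm of this function is at most $Cb^{-s}(\varepsilon\max_K|X_K|+k\varepsilon^2)$.

There are at most $Cn^{3/2}$ cubes. By Hoeffding's inequality, $\max_K|X_K|\le x_n:=C(k\log n)^{1/2}$ with probability at least $1-n^{-2}$. By (13), whenever $\max_K|X_K|\le x_n+2$, the truncation is inactive and C3 holds.

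The joint law of the signs and covariates does not depend on $\theta$. Given the covariates, the signs are independent, and $\tau_{Kl}$ is uniform if $K$ contains no sample point of slab $l$. Reveal the following variables:

- $\tau_{Kl'}$ for all $l'\ne l$;
- $\theta_l\tau_{Kl}$ if $K$ contains no sample point of slab $l$;
- $\tau_{Kl}$ if $K$ contains a non-isolated sample point of slab $l$.

The covariates and revealed variables have the same law under $\theta$ and $\theta'$. They determine the event
$$\max_K\Big|\sum_{l'\ne l}\theta_{l'}\tau_{Kl'}\Big|\le x_n+1,$$
which has probability at least $1-n^{-2}$. On this event there is no truncation under either $\theta$ or $\theta'$.

Each hidden sign affects only the count of one isolated point, so the counts are conditionally independent. For an isolated point, (12) applies with $\sigma=\theta_l\tau_{Kl}$. Its $p^-$ is the same under $\theta$ and $\theta'$, because the neighboring cubes contain no sample point. It therefore contributes at most $Ct^2\varepsilon^2$ to $H^2$.

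Any other count $y_j$ changes its conditional law only if $\mathbf w_j\in K(\mathbf w_i)^+$ for a non-isolated point $\mathbf w_i$ of slab $l$, possibly with $j=i$. There are at most $2Z$ such $j$. For each, at most $3^d$ factors of $p$ change, so $p$ and $\mu$ change by $O(\varepsilon)$. By Lemma 1, each contributes at most $Ct\varepsilon^2$. Consequently,
$$\mathrm{TV}(P_\theta,P_{\theta'})\le n^{-2}+C\{(D+tn^2b^d)h\varepsilon^2\}^{1/2},$$
and (13) gives (11).

The mixtures put mass at most $n^{-2}$ outside the model. Estimators may be truncated so that the loss is bounded, and hence $R_n\ge c\bar\varepsilon^2-Cn^{-2}$. The last term is negligible because $\bar\varepsilon\ge\varepsilon_1\ge n^{-1/2}$. □

### A.8 Proof of Theorem 2

If $M=0$, then $\varepsilon=\varepsilon_+$ and $D\varepsilon^2=\varepsilon^{-1/r}$. For large $A_0$ no direction is discarded, and $\mathcal M$ is a $C\varepsilon$-net with $\log|\mathcal M|\le CD\varepsilon^2$. Lemma 2 gives risk at most $C\varepsilon_+^2$.

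Now let $M\ge1$, and consider the direction of the net that is closest to the true one. By (3), some $F^*\in\mathcal N_0$ satisfies $\|mF^*-g\|_\infty\le C\varepsilon$ on $\Omega$. Also $\log|\mathcal N_0|\le C\varepsilon^{-1/r}\le CN_1\varepsilon^2$. So Lemma 5 applies at stage 1.

Since $a_0^{2s-1}\asymp\varepsilon^{2-1/s}$, definition (5) yields
$$D\varepsilon^4\ge cn^{2\gamma}\max\{a_0^{2s-1},\ (b^*)^{2s-1}I_{\{s>1/2\}}\}.\tag{14}$$
If $s\le1/2$ or $s>1$, then $M=1$, and (14) gives $G(b_1)\le CD\varepsilon^2$.

Suppose that $1/2<s\le1$. For $2\le j\le M$ we have $b_{j-1}\le2n^\gamma b_j$, $b_j\ge b_*$ and $N_j=D(b_j/b_*)^d$. Since $2s-1\le1\le d$, (14) gives
$$G(b_{j-1})\le Cn^\gamma(\log n)^4\varepsilon^{-2}b_*^{2s-1}(b_j/b_*)^d\le CN_j\varepsilon^2.$$
Lemma 5 therefore applies at each stage in turn. The constants $A_j$ stay bounded because $M\le1+1/\gamma$. At the end $b_M\le2n^\gamma\max(a_0,b_*)$, and (14) again gives $G(b_M)\le CD\varepsilon^2$.

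We have $N_1\varepsilon^2\ge\varepsilon^{-1/r}$, and $N_j\varepsilon^2\ge D\varepsilon^2\ge\varepsilon^{-1/s}$ for $j\ge2$. As $1/n\le\varepsilon^2$, the total probability of failure is at most $C\varepsilon^2$.

Outside the failure event, and for large $A_0$, our direction is not discarded, and its list contains $F$ with $\|mF-g\|\le C\varepsilon$. By (3), $\mathcal M$ then contains a function within $C\varepsilon$ of $\mu$ in $L_2(B)$. In all cases,
$$1+\log|\mathcal M|\le A_0D\varepsilon^2+C\log(2/\varepsilon)\le CD\varepsilon^2.$$
The true $\mu$ and all candidates are bounded above and below. Lemma 2 now gives $E\|\hat\eta-\eta\|_B^2\le C\varepsilon^2$. The auxiliary Poisson randomization can be averaged out by Jensen's inequality. □

### A.9 Proof of Theorem 3

At $t=1$, the terms $\varepsilon_1$, $\varepsilon_2$ and, for $s>1/2$, $\varepsilon_3$ are negative powers of $n$ with exponents
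$$\frac s{2s+1},\qquad\frac2{1/r+d/s},\qquad\frac14+\frac{2s-1}{4d}.$$
These increase strictly with $s$. They equal $r/(2r+1)$ at the first, second and third entries of $s^*$, respectively. For $n^{-\nu}\le t\le1$, each rate differs from its value at $t=1$ by a factor $n^{O(\nu)}$.

If $s>s^*$, choose $\nu$ and $\gamma$ so small that $n^\gamma\{\varepsilon_1+\varepsilon_2+\varepsilon_3(b^*)\}\le C\varepsilon_0$. Theorems 1 and 2 then give $R_n\asymp\varepsilon_0^2$.

If $s\le r$, then $\varepsilon_1\ge\varepsilon_+$. If $r<s<s^*$, then $s$ is below the second or third entry of $s^*$. When $r\le1/2$ and $d\ge2$, the third entry is at most $r$, so in the latter case $s>r>1/2$. For small $\nu$, either $\varepsilon_2$ or $\varepsilon_3(b_*)(\log n)^{-1/4}$ is therefore at least $c\varepsilon_+$. Since $\varepsilon_0\le\varepsilon_+$, Theorems 1 and 2 give $R_n\asymp\varepsilon_+^2$ for all $s<s^*$. □

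### A.10 Proof of Theorem 4

Constructions (a) and (b) in Sect. A.7 work for any fixed $f$ satisfying C4, which gives the lower bound.

For the upper bound, take $\varepsilon=\varepsilon_0+\varepsilon_1\sqrt{\log n}$. If $\varepsilon\ge\varepsilon_+$, use the estimator with $M=0$. Otherwise run the algorithm with $M=1$, $b_1=1$ and
$$S_1(F,\varphi)=\mathbb P_1(\varphi F\tilde y/f),\qquad\hat Q_a(\delta)=Q_a(\delta)=\Big|\int\delta\,\mathbf e_a\Big|^2.$$
By (8) and (B1), the conclusions of Lemma 4 hold with $\omega=1$, $T=0$, and $f$ replaced by 1. The conclusion of Lemma 3(ii) is trivial. So the proof of Lemma 5 applies.

For $\delta\in V$, the value $Q_a(\delta)$ now depends only on the moments of $\delta$ of degree less than $s$ on $2/a$ intervals. Hence $Q_a$ has rank at most $C/a$, and $\dim W\le C/a_0\le C\varepsilon^{-1/s}$. By (10),
$$\log|\mathcal N_1|\le C\varepsilon^{-1/s}\log n\le CD\varepsilon^2.$$
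The proof ends as in Sect. A.8. □
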